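# Primal-Dual Potential-Reduction Trajectories as Conditioned Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the trajectories of the Kojima–Mizuno–Yoshise (KMY) method can arise from a process that makes no attempt to optimize. We replace the scaled gradient in the method by an isotropic random vector and study the resulting diffusion. For every strictly feasible primal-dual pair of linear programs with $n\ge2$ variables, we find in closed form the probability that this driftless walk reduces the duality gap to $\epsilon$ before hitting the boundary. As $\epsilon\to0$, it is asymptotic to a constant times $\epsilon^{n-1}\exp(-\Phi_{2n-1})$, where $\Phi_\rho$ is the Tanabe–Todd–Ye potential. Conditioned on this event, the walk acquires in the limit a drift along the KMY field with $\rho=2n-1$. Conditioning on the speed of convergence produces every $\rho>n$. If each column is repeated $N\to\infty$ times and $N\epsilon\to0$, the conditioned walk converges to the deterministic KMY trajectory with $\rho=2n$. We also obtain a linear partial differential equation satisfied by the weighted centers of every such program. It implies that a full Newton centering step is feasible with high probability at suitable gamma-distributed points, although these lie at distance of order $\sqrt{n/\log n}$ from the central path.

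**Key words:** linear programming, potential functions, continuous trajectories, weighted centers, conditioned diffusions.

**AMS subject classification:** 90C05, 90C51, 60J60

## 1 Introduction

Potential-reduction methods solve a linear program by descending a function that rewards a small duality gap and penalizes closeness to the boundary. The standard primal-dual choice is the function of Tanabe [16] and Todd and Ye [18],
$$\Phi_\rho(x,s)=\rho\ln(x^Ts)-\sum_{i=1}^n\ln(x_is_i),\qquad \rho>n.$$
Kojima, Mizuno, and Yoshise (KMY) [11] descend it along a scaled gradient. The function, the parameter and the direction are design decisions, justified by the complexity bounds they deliver.

Tütüncü [19] studied the continuous trajectories of the KMY method. He showed that the products $x_is_i$ follow a formula that does not involve the problem data, that every trajectory converges to the analytic center of the optimal face, and that the direction of approach changes character at $\rho=2n$.

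We ask whether these curves also arise without design. Let a point move at random in the KMY scaling, with no preference between a direction and its opposite. Almost surely it will hit the boundary with a positive gap. *How likely is it to come close to optimality first, and what route does it take when it does?*

We answer both questions for the diffusion limit of this walk, on any strictly feasible primal-dual pair with $n\ge2$. The probability of reaching gap $\epsilon$ is an explicit algebraic function of $\epsilon$ and the initial products. As $\epsilon\to0$, it is asymptotic to
$$\frac{(2n-1)!}{(n-1)!}\;\epsilon^{\,n-1}\exp\{-\Phi_{2n-1}(x^0,s^0)\}.$$
Up to a constant, the potential is therefore minus the logarithm of the chance of solving the problem by accident. In the same limit, the successful paths follow the KMY field with $\rho=2n-1$, perturbed by the original noise. Repeating the columns averages out this noise and leaves the deterministic trajectories of [19], exactly at the threshold $\rho=2n$.

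The underlying fact is that the primal and dual increments of the walk are uncorrelated. Consequently, the weighted centers $z(w)$ satisfy the linear equation $\sum_iw_i\,\partial^2z/\partial w_i^2=0$. We use this equation to bound Newton steps at random points of an arbitrary program. The probabilistic analysis of Mizuno, Todd, and Ye [13] instead assumes that the scaled constraint subspace is random. Like theirs, our estimate concerns a single step, and we claim no new iteration bound.

Random walks and interior-point methods have been connected before. Kannan and Narayanan [7] optimize with a walk in Dikin ellipsoids, Abernethy and Hazan [1] identify the mean path of simulated annealing with a central path, and Cohen, Lee, and Song [3] follow the central path with unbiased random directions. In all three, the preference for better points is built into the method. We know of no earlier derivation of the potential or the KMY field from a driftless process.

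Our probabilistic tools are classical. Conditioning through a harmonic function is due to Doob [5]. The relation between squared Bessel and Wright–Fisher processes, and their exit laws from a simplex, are developed by Pal [14, 15], whose work is closest to our calculations. The linear equation has a statistical relative: the first-order bias of Poisson regression vanishes for the identity link [4].

Section 2 defines the walk and Section 3 derives its basic properties. Section 4 answers the two questions. Section 5 treats the limiting behavior and Newton steps. A capital letter such as $X$ denotes the diagonal matrix of the vector $x$, $\circ$ is the componentwise product, powers of vectors are componentwise, and $\mathbf 1$ is the vector of ones. For $I\subseteq\{1,\dots,n\}$ we write $w_I=\sum_{i\in I}w_i$.

## 2 Primal-Dual Random Directions

Consider the problem $\min\{c^Tx: Ax=b,\ x\ge0\}$, where $A\in\Re^{m\times n}$ has rank $m$ and $0<m<n$. Let the columns of $G^T$ be a basis of the null space of $A$. We assume throughout that
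$$\mathcal F^0=\{z=(x,s)>0:\ Ax=b,\ Gs=Gc\}$$
is nonempty. Then the feasible pairs with gap below any given bound form a bounded set, and the optimal face $\Omega$ is nonempty and compact. For $z\in\mathcal F^0$ put
$$w=x\circ s,\qquad v=w^{1/2},\qquad \gamma=x^Ts,\qquad \nu=w/\gamma .$$
The map $z\mapsto w$ is a diffeomorphism of $\mathcal F^0$ onto $\Re^n_{++}$ [10]. Its inverse $z(w)$ gives the *weighted centers*, and $z(\mu\mathbf 1)$, $\mu>0$, is the central path.

Let $D=X^{1/2}S^{-1/2}$ and define
$$\Psi=D^{-1}G^T(GD^{-2}G^T)^{-1}GD^{-1},\qquad K=\begin{bmatrix}D\Psi\\ D^{-1}(I-\Psi)\end{bmatrix}.$$
Here $\Psi$ is the orthogonal projection onto the null space of $AD$. For $r\in\Re^n$, the vector $(\Delta x,\Delta s)=Kr$ is the unique solution of
$$A\Delta x=0,\qquad G\Delta s=0,\qquad S\Delta x+X\Delta s=Vr. \tag{1}$$
The KMY field is
$$f_\rho=K\Big(\frac\gamma\rho v^{-1}-v\Big).$$
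Let $z^\rho(t)$ be its trajectory from $z^0$. By (1), the products along this trajectory satisfy $\dot w=(\gamma/\rho)\mathbf 1-w$. This gives the formula of [19]:
$$w^\rho(t)=e^{-t}w^0+\frac{\gamma^0}{n}\big(e^{-(1-n/\rho)t}-e^{-t}\big)\mathbf 1. \tag{2}$$

Now replace $(\gamma/\rho)v^{-1}-v$ by a vector $\xi$ of independent random signs, and take steps $\sqrt{2\eta\gamma}\,K\xi$. Just as small KMY steps lead to a differential equation, letting $\eta\to0$ leads to
$$dz=\sqrt{2\gamma}\,K\,dB,\qquad z(0)=z^0\in\mathcal F^0, \tag{3}$$
where $B$ is a standard Brownian motion in $\Re^n$; see [6, Chapter 7]. We take (3) as our definition of *the walk* and denote its law by $P$. The scalar factor $\sqrt{2\gamma}$ only sets the clock. For $\rho>n$ we also consider the *noisy KMY trajectory*
$$dz=2\rho f_\rho\,dt+\sqrt{2\gamma}\,K\,dB,\qquad z(0)=z^0, \tag{4}$$
with law $P^\rho$. Expectations are written $E$ and $E^\rho$.

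Both equations have smooth coefficients. Each therefore has a unique strong Markov solution up to its lifetime $\zeta$, the limit of the exit times from an exhausting sequence of compact subsets of $\mathcal F^0$. For a stopping time $T$, we write $\mathcal G_T$ for the events determined by the path up to $T$.

## 3 Random Trajectories

One would expect the Itô correction to $x_is_i$ to depend on the data. In fact it vanishes.

**Lemma 3.1** *For $t<\zeta$ and $i=1,\dots,n$,*
$$\begin{aligned}dw_i&=\sqrt{2\gamma w_i}\,dB_i&&\text{under }P,\\ dw_i&=2(\gamma-\rho w_i)\,dt+\sqrt{2\gamma w_i}\,dB_i&&\text{under }P^\rho.\end{aligned}\tag{5}$$

**Proof:**
In both cases $d\langle x_i,s_i\rangle=2\gamma\,[D\Psi(I-\Psi)D^{-1}]_{ii}\,dt=0$. Hence $dw=S\,dx+X\,ds$, and (1) gives (5). ∎

Under $P$, the products thus have generator $\gamma\mathcal L$, where
$$\mathcal L=\sum_{i=1}^nw_i\frac{\partial^2}{\partial w_i^2}.$$
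Our next lemma separates the gap from the normalized products. Let
$$\mathcal A=\sum_{i,j}(\nu_i\delta_{ij}-\nu_i\nu_j)\frac{\partial^2}{\partial\nu_i\partial\nu_j}$$
be the Wright–Fisher generator on the open unit simplex, and let $\beta$ denote a standard scalar Brownian motion.

**Lemma 3.2** *Under either law, $\gamma$ and $\nu$ can be realized as independent processes, with $\zeta$ the lifetime of $\nu$.*

*(a) Under $P$, we have $\ln\gamma(t)=\ln\gamma^0-t+\sqrt2\beta(t)$, and $\nu$ has generator $\mathcal A$. Almost surely $\zeta<\infty$, and $\nu(t)$ converges to a boundary point of the simplex as $t\uparrow\zeta$.*

*(b) Under $P^\rho$, we have $\ln\gamma(t)=\ln\gamma^0-(2\rho-2n+1)t+\sqrt2\beta(t)$, and $\nu$ has generator $\mathcal A+2\sum_i(1-n\nu_i)\,\partial/\partial\nu_i$. Almost surely $\zeta=\infty$. Moreover, $E^\rho w(t)=w^\rho(2\rho t)$.*

**Proof:**
Put $d\beta=\sum_i\sqrt{\nu_i}\,dB_i$. Under $P$, Itô's formula gives
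$$d\gamma=\sqrt2\,\gamma\,d\beta,\qquad d\nu_i=\sqrt2\,(\sqrt{\nu_i}\,dB_i-\nu_i\,d\beta),\qquad d\langle\gamma,\nu_i\rangle=0.$$
Under $P^\rho$, the drifts $-2(\rho-n)\gamma$ and $2(1-n\nu_i)$ are added. In each case the generator is the sum of an operator in $\gamma$ and an operator in $\nu$. Uniqueness in law gives independence. The process $\gamma$ is a geometric Brownian motion and never leaves $(0,\infty)$, so $\zeta$ is the lifetime of $\nu$.

For (a), the bounded function $-\sum\nu_i\ln\nu_i$ is mapped by $\mathcal A$ to the constant $-(n-1)$. Hence $E\zeta<\infty$. The bounded local martingale $\nu$ converges at $\zeta$, necessarily to a boundary point.

For (b), the nonnegative function $-\sum\ln\nu_i$ tends to infinity at the boundary and has drift $2n^2-n-\sum1/\nu_i\le2n^2$. Hence $\zeta=\infty$. Finally, $E^\rho\gamma(t)^2$ is locally bounded, so the stochastic integrals in (5) have mean zero. Thus $E^\rho w(t)$ solves the linear equation for $w^\rho$, at speed $2\rho$. ∎

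These lemmas have a purely deterministic consequence.

**Theorem 3.1** *The weighted centers satisfy*
$$\mathcal Lx_j=\mathcal Ls_j=0\quad\text{on }\Re^n_{++},\qquad j=1,\dots,n. \tag{6}$$
*If $O$ is open with compact closure in $\Re^n_{++}$ and $w\in O$, there is a probability measure $\pi$ on $\partial O$, independent of $(A,b,c)$, such that $z(w)=\int z(y)\,\pi(dy)$.*

**Proof:**
By Itô's formula and (5), the drift of $z(w(t))$ under $P$ is $\gamma\mathcal Lz$. By (3) this drift is zero, for every starting point. This proves (6). Let $\pi$ be the exit distribution of the products from $O$. It is determined by (5), and optional stopping gives the integral formula. ∎

In particular, each central point is an average of the weighted centers around it, by a rule that is the same for all programs with $n$ variables.

The potential enters through the function
$$h_\rho(w)=e^{-\Phi_\rho}=\gamma^{-\rho}\prod_iw_i .$$
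Since the product is linear in each $w_i$, differentiation gives
$$\gamma\mathcal Lh_\rho=\lambda_\rho h_\rho,\qquad\lambda_\rho=\rho(\rho+1)-2n\rho=\rho(\rho+1-2n). \tag{7}$$
Among the values $\rho>n$, only $\rho=2n-1$ gives $\mathcal Lh_\rho=0$.

**Lemma 3.3** *Let $L(t)=e^{-\lambda_\rho t}h_\rho(w(t))/h_\rho(w^0)$. For every stopping time $T$ and every $\mathcal E\in\mathcal G_T$,*
$$P^\rho(\mathcal E\cap\{T<\zeta\})=E\big[L(T);\ \mathcal E\cap\{T<\zeta\}\big].$$

**Proof:**
By (5) and (7), under $P$ we have $dL=L\,\theta^TdB$ with $\theta=\sqrt{2/\gamma}\,(\gamma v^{-1}-\rho v)$. Note that $\sqrt{2\gamma}\,K\theta=2\rho f_\rho$, which is the drift in (4).

Let $\sigma_j$ be the minimum of $j$ and the exit time from the $j$th set of a compact exhaustion. Girsanov's theorem gives the identity with $\sigma_j$ in place of $\zeta$. Now let $j\to\infty$ and use monotone convergence. ∎

## 4 Conditioning the Trajectories

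For $0<\epsilon<\gamma^0$, let $\tau_\epsilon$ be the first time at which the gap equals $\epsilon$. We call $\mathcal S_\epsilon=\{\tau_\epsilon<\zeta\}$ the event of *success*.

### 4.1 The Probability of Success

**Theorem 4.1** *We have $P(\mathcal S_\epsilon)=p_\epsilon(w^0)$, where, for $\gamma>\epsilon$,*
$$p_\epsilon(w)=\frac{\gamma^2-\epsilon^2}{2\epsilon}\sum_{I\subseteq\{1,\dots,n\}}\frac{(-1)^{|I|}}{\sqrt{(\gamma-\epsilon)^2+4\epsilon w_I}}. \tag{8}$$
*Equivalently, if $g$ is a standard normal variable, then*
$$p_\epsilon(w)=\frac{\gamma+\epsilon}{2\epsilon}\;E\prod_{i=1}^n\left(1-\exp\Big\{-\frac{2\epsilon w_i\,g^2}{(\gamma-\epsilon)^2}\Big\}\right). \tag{9}$$

**Proof:**
To see that (8) and (9) agree, expand the product and use $Ee^{-ag^2}=(1+2a)^{-1/2}$.

Fix $I$ and put $Q=(\gamma-\epsilon)^2+4\epsilon w_I$. The derivative $\partial Q/\partial w_i$ equals $2(\gamma+\epsilon)$ for $i\in I$ and $2(\gamma-\epsilon)$ otherwise. Hence
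$$\mathcal LQ=2\gamma,\qquad\sum_iw_i\Big(\frac{\partial Q}{\partial w_i}\Big)^2=4\gamma Q.$$
It follows that
$$\mathcal L\sqrt Q=\frac{2\gamma}{2Q^{1/2}}-\frac{4\gamma Q}{4Q^{3/2}}=0.$$
This holds for every $\epsilon<\gamma$, so $\mathcal L$ also annihilates
$$\Big(1-2\epsilon\frac{\partial}{\partial\epsilon}\Big)\sqrt Q=\frac{\gamma^2-\epsilon^2}{\sqrt Q}.$$
Therefore the function
$$\varphi_I=\frac{\gamma-\epsilon}{2\epsilon}\Big(\frac{\gamma+\epsilon}{\sqrt Q}-1\Big)$$
satisfies $\mathcal L\varphi_I=0$. Since $\gamma-\epsilon\le\sqrt Q\le\gamma+\epsilon$, we have $0\le\varphi_I\le1$. Since $\sum_I(-1)^{|I|}=0$, we have $p_\epsilon=\sum_I(-1)^{|I|}\varphi_I$. Thus $p_\epsilon(w(t))$ is a bounded local martingale for $t<\tau_\epsilon\wedge\zeta$. It remains to find its limit.

On $\mathcal S_\epsilon$, the products converge to a positive vector with sum $\epsilon$. Then $\varphi_I\to0$ for $I\ne\emptyset$, while $\varphi_\emptyset\equiv1$. The limit is $1$.

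Off $\mathcal S_\epsilon$, Lemma 3.2(a) shows that the products converge to a vector with a zero entry and sum $\gamma(\zeta)\ge\epsilon$. Equality has probability zero, because $\zeta$ is independent of $\gamma$ and each $\gamma(t)$ has a density. By (9), the limit is $0$.

Optional stopping completes the proof. ∎

**Corollary 4.1** *Let $C_n=(2n-1)!/(n-1)!$. If $\epsilon\le\gamma/(50n)$, then*
$$p_\epsilon(w)=C_n\,\epsilon^{n-1}e^{-\Phi_{2n-1}}\,\vartheta_\epsilon(w),\qquad\text{where}\quad|\vartheta_\epsilon(w)-1|\le\frac{3n\epsilon}\gamma. \tag{10}$$

**Proof:**
For $y_i\ge0$, the inequalities $y_ie^{-y_i/2}\le1-e^{-y_i}\le y_i$ give
$$\Big(1-\tfrac12\sum_iy_i\Big)\prod_iy_i\ \le\ \prod_i(1-e^{-y_i})\ \le\ \prod_iy_i.$$
Apply this in (9), using $2^{n-1}Eg^{2n}=C_n$ and $Eg^{2n+2}=(2n+1)Eg^{2n}$. With $\eta=\epsilon/\gamma$, we obtain
$$1-\frac{(2n+1)\eta}{(1-\eta)^2}\ \le\ \vartheta_\epsilon\,\frac{(1-\eta)^{2n}}{1+\eta}\ \le\ 1.$$
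For $n\ge2$ and $n\eta\le1/50$, this implies (10). ∎

The error bound in (10) does not depend on how close the point is to the boundary. This uniformity is what we need next.

### 4.2 A Characterization of the Conditioned Trajectories

**Theorem 4.2** *Let $0<\delta<\gamma^0$ and $0<\epsilon\le\delta/(50n)$. For every event $\mathcal E\in\mathcal G_{\tau_\delta}$,*
$$\big|P(\mathcal E\mid\mathcal S_\epsilon)-P^{2n-1}(\mathcal E)\big|\ \le\ \frac{7n\epsilon}{\delta}\,P^{2n-1}(\mathcal E).$$
*In particular, as $\epsilon\to0$, the conditioned walk stopped at gap $\delta$ converges in total variation to the noisy KMY trajectory with $\rho=2n-1$ stopped at gap $\delta$.*

**Proof:**
By the strong Markov property and Theorem 4.1,
$$P(\mathcal E\cap\mathcal S_\epsilon)=E\big[p_\epsilon(w(\tau_\delta));\ \mathcal E\cap\mathcal S_\delta\big].$$
By Lemma 3.2(b), $P^{2n-1}(\mathcal S_\delta)=1$. Divide by $p_\epsilon(w^0)$, insert (10), and apply Lemma 3.3 with $\lambda_{2n-1}=0$. This gives
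$$P(\mathcal E\mid\mathcal S_\epsilon)=E^{2n-1}\left[\frac{\vartheta_\epsilon(w(\tau_\delta))}{\vartheta_\epsilon(w^0)};\ \mathcal E\right].$$
Both values of $\vartheta_\epsilon$ are within $a=3n\epsilon/\delta\le0.06$ of $1$. Their ratio is within $2a/(1-a)\le7n\epsilon/\delta$ of $1$. ∎

The other values of $\rho$ appear when we prescribe how fast the walk must succeed, measured on the clock of (3).

We need a classical fact about the diffusion with generator $\mathcal A$ [9, 12]. There is a constant $c_n>0$ such that, for each starting point $\nu^0$ in the open simplex,
$$P(\zeta>T)\sim c_n\,e^{-n(n-1)T}\prod_i\nu^0_i\qquad\text{as }T\to\infty. \tag{11}$$
In the coalescent description [17], the left side is the probability that $J(T)$ independent draws from $\nu^0$ show all $n$ values. Here $J$ is the death process entering from infinity with rates $j(j-1)$, and the term $J(T)=n$ dominates.

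**Theorem 4.3** *Let $\rho>n$ and*
$$\mathcal R_T=\big\{\zeta>T,\ \ \gamma(T)\le\gamma^0e^{-(2\rho-2n+1)T}\big\}.$$
*For every fixed $t$, the law $P(\,\cdot\mid\mathcal R_T)$ converges to $P^\rho$ in total variation on $\mathcal G_t$ as $T\to\infty$.*

**Proof:**
Put $a=\rho-n$ and $y=\ln(\gamma(t)/\gamma^0)$. Let $\bar F$ be the standard normal tail function, and let $\Sigma(\nu,T)$ be the probability that $\zeta>T$ when the walk starts at $\nu$.

By Lemma 3.2(a) and the Markov property, the density of $P(\,\cdot\mid\mathcal R_T)$ with respect to $P$ on $\mathcal G_t$ vanishes on $\{\zeta\le t\}$. On $\{t<\zeta\}$ it equals
$$\frac{\Sigma(\nu(t),T-t)}{\Sigma(\nu^0,T)}\cdot\frac{\bar F\big((2aT+y+t)/\sqrt{2(T-t)}\big)}{\bar F\big(a\sqrt{2T}\big)}.$$
By (11), the first factor tends to $e^{n(n-1)t}\prod_i\nu_i(t)/\nu_i^0$. Since $\bar F(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$, the second tends to $e^{-ay-a(a+1)t}$.

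Now $h_\rho=\gamma^{-a}\prod\nu_i$ and $\lambda_\rho=a(a+1)-n(n-1)$. The limit is therefore $L(t)$ on $\{t<\zeta\}$. By Lemmas 3.2(b) and 3.3, this is the density of $P^\rho$ on $\mathcal G_t$, and it has total mass one. Scheffé's lemma gives the result. ∎

The same estimates show the cost of choosing $\rho$. With $\eta=e^{-(2\rho-2n+1)T}$ and $T\to\infty$,
$$\frac{\ln P(\mathcal R_T)}{\ln\eta}\ \to\ \frac{n(n-1)+a^2}{2a+1}=n-1+\frac{(\rho-2n+1)^2}{2\rho-2n+1}.$$
On this logarithmic scale, $\rho=2n-1$ is the unique most likely way to gain a given accuracy.

### 4.3 The Threshold Trajectories

By Lemma 3.2(b), formula (2) describes the mean products of a noisy trajectory. We now recover the deterministic trajectories themselves. Consider the equivalent problem
$$\min\Big\{\sum_{l=1}^Nc^Tx^l:\ \sum_{l=1}^NAx^l=b,\ \ x^1,\dots,x^N\ge0\Big\}, \tag{12}$$
which has $nN$ variables. Its dual slack vectors have the form $(s,\dots,s)$. A strictly feasible pair for (12) gives a point $\bar z=(\sum_lx^l,s)\in\mathcal F^0$ with the same gap. Start the walk for (12) at $x^l=x^0/N$, $s=s^0$.

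**Theorem 4.4** *Fix the original problem, $z^0$, and $T>0$. Let $N\to\infty$ and $N\epsilon_N\to0$. For the walk on (12) conditioned on $\mathcal S_{\epsilon_N}$,*
$$\sup_{0\le t\le T}\Big\|\bar z\Big(\frac t{4nN}\Big)-z^{2n}(t)\Big\|\to0\quad\text{in probability}.$$

**Proof:**
First consider the law $P^{2nN-1}$ for (12). Let $y(t)$ be the vector of products of $\bar z(t/(4nN))$, and let $\gamma=\mathbf 1^Ty$. Summing (5) over the $N$ copies of each index gives
$$dy=\Big(\frac{\gamma}{2n}\mathbf 1-y+\frac{y}{2nN}\Big)dt+dM,\qquad\sum_id\langle M_i\rangle=\frac{\gamma^2}{2nN}\,dt,$$
where $M$ is a local martingale with $M(0)=0$.

Lemma 3.2(b) gives $E^{2nN-1}\gamma^2\le(\gamma^0)^2$ at all times. By Doob's inequality, the expectation of $\sup_{t\le T}\|M\|^2$ is $O(1/N)$. The expectation of $\int_0^T\|y\|/(2nN)\,dt$ is also $O(1/N)$.

Without these two terms, the equation is the linear equation for $w^{2n}$. Gronwall's inequality therefore gives $\sup_{t\le T}\|y-w^{2n}\|\to0$ in probability. Since $z(\cdot)$ is continuous and $w^{2n}([0,T])$ is compact in $\Re^n_{++}$, the assertion holds under $P^{2nN-1}$.

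Now let $\delta=\frac12\gamma^0e^{-T/2}$, which is half the gap of $z^{2n}(T)$. Let $\mathcal E_N$ be the event that the supremum in the theorem is defined and at most $\eta$. For small $\eta>0$, this event keeps the gap above $\delta$ throughout the interval, so $\mathcal E_N\in\mathcal G_{\tau_\delta}$. For large $N$, Theorem 4.2 applied to (12) gives
$$P(\mathcal E_N\mid\mathcal S_{\epsilon_N})\ \ge\ \Big(1-\frac{7nN\epsilon_N}{\delta}\Big)P^{2nN-1}(\mathcal E_N)\ \to\ 1.\qquad∎$$

The value $2n$ was singled out in [19] by a tangency analysis at the optimal face. Here it is selected by a process whose definition contains no potential function and no parameter.

## 5 Asymptotic Behavior of the Conditioned Trajectories

The deterministic trajectories converge to the analytic center of $\Omega$. The noisy ones converge only when $\Omega$ is a single point, but they always have a limiting distribution.

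Let $(\mathcal B,\mathcal N)$ be the optimal partition, and write $y(z)=(x_{\mathcal B},s_{\mathcal N})$. For $\nu$ in the open simplex, let $z^*(\nu)$ be the unique maximizer of $\sum_i\nu_i\ln y_i$ over $\Omega$. The analytic center is $z^*(\mathbf 1/n)$.

**Theorem 5.1** *Let $\rho>n$. Under $P^\rho$, the point $z(t)$ converges in distribution to $z^*(\nu)$, where $\nu$ has the Dirichlet$(2,\dots,2)$ law. Almost surely, the set of accumulation points of $z(t)$ is all of $\Omega$.*

**Proof:**
We first adapt the comparison argument of [19, Theorem 4.3]. Suppose $\gamma^k\to0$ and $\nu^k\to\nu>0$. Put $z^k=z(\gamma^k\nu^k)$ and $\hat z=z^*(\nu)$. The identity $(x^k-\hat x)^T(s^k-\hat s)=0$ gives
$$\sum_i\nu_i^k\,\frac{y_i(\hat z)}{y_i(z^k)}=1.$$
By Jensen's inequality, $\sum\nu_i^k\ln y_i(\hat z)\le\sum\nu_i^k\ln y_i(z^k)$. The sequence $z^k$ is bounded, and each of its limit points lies in $\Omega$ and is a maximizer. Hence
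$$z(\gamma^k\nu^k)\to z^*(\nu). \tag{13}$$

By Lemma 3.2(b), $\gamma(t)\to0$ almost surely, and $\nu(t)$ is a nonexploding elliptic diffusion on the open simplex. By Wright's formula, its invariant law is Dirichlet$(2,\dots,2)$; see [14, 17]. It therefore converges in distribution to this law and visits every open set at arbitrarily large times [8, Chapter 4]. Together with (13), this proves the first assertion. It also shows that, almost surely, every $z^*(\nu)$ is an accumulation point.

Finally, let $y^*$ correspond to the analytic center. Its optimality condition says that $\sum y_i/y_i^*$ is constant on $\Omega$. Consequently, any $z\in\Omega$ with $y(z)>0$ equals $z^*(\nu)$ for $\nu_i$ proportional to $y_i(z)/y_i^*$. Such points are dense in $\Omega$. No point outside $\Omega$ is an accumulation point, since the gap tends to zero. ∎

For (12), the normalized products of $\bar z$ have the limiting law Dirichlet$(2N,\dots,2N)$. This is the law of independent gamma variables of shape $2N$, divided by their sum. We now show that the Newton step is unusually well behaved at gamma-distributed points.

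Fix $\mu>0$, and let
$$(\Delta x,\Delta s)=K(\mu v^{-1}-v)$$
be the Newton direction toward $z(\mu\mathbf 1)$. This is the KMY direction with $\gamma/\rho$ replaced by $\mu$. Put $u=X^{-1}\Delta x$ and $u'=S^{-1}\Delta s$.

**Theorem 5.2** *Let $q\ge\log_2n$ be an even integer and let $k\ge36q$. Fix the program, and let $w_1,\dots,w_n$ be independent gamma variables with shape $k$ and mean $\mu$. With probability at least $1-2n2^{-q}$, at the point $z(w)$ we have*
$$\max\{\|u\|_\infty,\|u'\|_\infty\}\le4\sqrt{q/k}\le\tfrac23.$$
*In that case the full Newton step is strictly feasible.*

**Proof:**
Rescaling $c$, we may assume $\mu=1$. Since $\Psi$ depends on $w$, the vector $u$ is not a sum of independent terms. We instead bound its moments by integration by parts, in the spirit of Stein's method [2].

Write $\partial_i=\partial/\partial w_i$ and $r=\mathbf 1-w$. By (1), the Jacobian of $\ln x(w)$ is the symmetric matrix
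$$H=V^{-1}\Psi V^{-1}=X^{-1}G^T(GX^{-1}WX^{-1}G^T)^{-1}GX^{-1}. \tag{14}$$
We have $HWH=H$, $u=Hr$ and $W(u+u')=r$. Equation (6) gives
$$\sum_iw_i\,\partial_iH_{ji}=\mathcal L\ln x_j=-\sum_iw_iH_{ji}^2=-H_{jj}. \tag{15}$$

Let a dot denote the derivative in the direction $r$, so that $\dot X=UX$. Differentiating (14) gives
$$\dot H=-UH-HU-H(R-2WU)H,\qquad\text{and hence}\qquad\dot HWH=-UH-HWU'H.$$
By symmetry of the second derivatives of $\ln x_j$, we have $\partial_iu_j=\dot H_{ji}-H_{ji}$. Therefore
$$\Gamma_j:=\sum_iw_iH_{ji}\,\partial_iu_j=-(1+u_j)H_{jj}-\sum_iw_iH_{ji}^2u_i'.$$
Since $\sum_iw_iH_{ji}^2=H_{jj}\le1/w_j$, it follows that
$$|\Gamma_j|\le\frac{1+|u_j|+\|u'\|_\infty}{w_j}. \tag{16}$$

Integration by parts against the gamma density gives $kE[r_i\phi]=-E[w_i\partial_i\phi]$. We apply this to $\phi=H_{ji}u_j^{q-1}$. By (14), both $\phi$ and $\partial_i\phi$ are $O\big((1+\|w\|)^q(\min_lw_l)^{-q-1}\big)$. Since $k>q+1$, all the expectations are finite and the boundary terms vanish. Summing over $i$ and using (15) and (16), we get
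$$\begin{aligned}kE[u_j^q]&=E\big[H_{jj}u_j^{q-1}-(q-1)u_j^{q-2}\Gamma_j\big]\\&\le q\,E\left[\frac{|u_j|^{q-2}\,(1+|u_j|+\|u'\|_\infty)}{w_j}\right].\end{aligned}$$
By primal-dual symmetry, the same inequality holds with $u$ and $u'$ exchanged.

Let $M$ be the largest $L^q$ norm of the $2n$ variables $u_j,u_j'$. The $L^q$ norms of $\|u\|_\infty$ and $\|u'\|_\infty$ are at most $n^{1/q}M\le2M$. The $L^q$ norm of $1/w_j$ is at most $k/(k-q)\le2$. Hölder's inequality now gives
$$kM^q\le2qM^{q-2}(1+3M).$$
With $\eta=\sqrt{q/k}\le1/6$, this implies $M^2\le2\eta^2+\eta M$, and so $M\le2\eta$. By Markov's inequality, each of the $2n$ variables exceeds $4\eta$ in absolute value with probability at most $2^{-q}$. ∎

Take $q=2\lceil\log_2n\rceil$ and $k=36q$. The failure probability is then at most $2/n$, while
$$E\|w/\mu-\mathbf 1\|^2=n/k$$
is of order $n/\log n$. The usual guarantee for a full Newton step requires this distance to be bounded by a constant.

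It is essential that the program be fixed before the point is drawn. Given $w\ne\mu\mathbf 1$, let $d$ be the unit vector along $\mu v^{-1}-v$, with its sign chosen so that $d_1\ge0$. Choose a program for which $x=s=v$ is feasible and the null space of $A$ is spanned by $d+(1,0,\dots,0)^T$. Then
$$|u_1|\ge\frac{\|\mu v^{-1}-v\|}{2v_1}.$$
For typical $w$ in Theorem 5.2, this is of order $\sqrt{n/k}$, rather than $\sqrt{q/k}$.
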